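\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\e}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bbn}{\mathbb{N}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbt}{\mathbb{T}}
\newcommand{\poi}{\textup{Poi}}
\newcommand{\bin}{\textup{Bin}}
\newcommand{\skw}{\textup{Skew}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Shi}{Shi}

\begin{document}

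\title{Efficiency Bounds for the Marginal Analysis of Count Time Series with Missing Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Dispersion and skewness indices of an incomplete count time series can be computed by amplitude modulation, which weights all available counts equally. It is investigated how much asymptotic variance any other regular estimator can save. The counts follow a Poisson INAR(1) or binomial AR(1) process with positive autocorrelation and are missing completely at random, and regularity refers to perturbations among finite-order Markov chains. Under Markov missingness with non-negative dependence, the variance of a smooth function of the first three moments can only be reduced by a factor smaller than two, and the constant two is best possible. Under stationary ergodic missingness with observation rate $\tau$, the best possible constant is $1/\tau$. Both constants are approached by an explicit gap-weighted estimator. This estimator is at least 80\% efficient, for moments of any order and for every stationary ergodic pattern with $\tau>0$.

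\medskip\noindent
KEY WORDS: amplitude modulation; dispersion index; information bound; missing data; regular estimator; skewness index.
\end{abstract}

\section{Introduction}

The two basic autoregressive models for counts go back to \citet{McK85}. Both use binomial thinning, where $\rho\circ X$ given $X$ has the distribution $\bin(X,\rho)$, and where all thinnings are performed independently. For unbounded counts, the Poi-INAR(1) model is
\begin{equation}\label{INAR}
X_t=\rho\circ X_{t-1}+\epsilon_t
\end{equation}
with independent innovations $\epsilon_t\sim\poi(\mu(1-\rho))$. For counts in $\{0,\ldots,n\}$, the BAR(1) model is
\begin{equation}\label{BAR}
X_t=(\beta+\rho)\circ X_{t-1}+\beta\circ(n-X_{t-1}),\qquad \beta=\pi(1-\rho).
\end{equation}
The stationary marginal distributions are $\poi(\mu)$ and $\bin(n,\pi)$, and the autocorrelation at lag $h$ equals $\rho^h$, see \citet{Weiss18}. Whether such a marginal distribution fits a data set is often judged from an index of dispersion or skewness.

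\citet{Nik24} extended these diagnostics to incomplete series. Following \citet{Parzen63} and \citet{Weiss21}, the factorial moments are estimated by amplitude modulation, that is, by plain averages of the available counts. If the pattern of missingness is a Markov chain, the asymptotic variances of the indices have a closed form. They grow when more counts are missing, and also when the missing counts are more clustered. These formulas do not tell us which part of the growth is unavoidable and which part is caused by the choice of estimator.

For complete data, there is nothing to gain: empirical averages are efficient for Markov chains with unknown transition law \citep{Penev91,GW95}. For incomplete data, several neighbouring questions have been studied. \citet{MW79} and \citet{DOV90} compare random sampling schemes, the latter for the sample mean and the best linear estimator of the mean. \citet{ASM03} quantify the effects of random sampling in parametric diffusion models. \citet{MSW08} and \citet{Bar14} treat identification and estimation of the transition law of a partially observed chain. To our knowledge, no sharp comparison of amplitude modulation with all regular estimators is available. A comparison of weighted averages does not suffice for this purpose. All gaps between observations carry information about one and the same transition law, and a nonlinear estimator may exploit the resulting constraints.

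In this article, we carry out the comparison at the models \eqref{INAR} and \eqref{BAR} with $\rho\in(0,1)$. The missingness is stationary, ergodic and independent of the counts, with observation rate $\tau>0$. There are three results.
\begin{itemize}
\item Under the Markov missingness of \citet{Nik24}, no regular estimator halves the variance of any of the dispersion and skewness indices considered there. Every smaller reduction is achieved for suitable parameters (Theorem~\ref{ThTwo} and Proposition~\ref{PropTwo}).
\item If the pattern need not be Markov, the sharp factor is $1/\tau$ instead of two. This remains so among exponentially mixing patterns (Corollary~\ref{CorGen} and Proposition~\ref{PropTau}).
\item An explicit gap-weighted estimator has at least 80\% efficiency for every such pattern and every smooth function of finitely many moments (Theorems~\ref{ThGap} and~\ref{ThLow}).
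\end{itemize}
The estimator combines two classical devices, namely generalized least squares for an AR(1) covariance and the eigenfunction martingales of \citet{KS99}. Our main contribution is the lower bounds. They rest on a representation of both count models by random intervals, in which the information left by the missingness can be bounded explicitly.

Section~\ref{SecPoly} collects facts on orthogonal polynomials, and Section~\ref{SecReg} defines the competing estimators. The gap-weighted indices are introduced in Section~\ref{SecGap}. Sections~\ref{SecLow} and~\ref{SecTwo} contain the lower bounds, which are applied to dispersion and skewness in Section~\ref{SecInd}. Section~\ref{SecCon} concludes. The longer proofs are deferred to the Appendix.

\section{On orthogonal polynomials for count models}\label{SecPoly}

Write $x_{(k)}=x(x-1)\cdots(x-k+1)$ and $\mu_{(k)}=\e[(X_t)_{(k)}]$. Let $p_0=1,p_1,p_2,\ldots$ be the orthonormal polynomials of the marginal distribution, with positive leading coefficients. These are the Charlier polynomials for \eqref{INAR} and the Krawtchouk polynomials, up to degree $n$, for \eqref{BAR}. They form an orthonormal basis, and it is classical that
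\begin{equation}\label{Eigen}
\e[p_s(X_t)\mid X_{t-1},X_{t-2},\ldots]=\rho^s\,p_s(X_{t-1}).
\end{equation}

\begin{definition}
An index of order $m$ is a functional $I=\varphi(\mu_{(1)},\ldots,\mu_{(m)})$, where $\varphi$ is continuously differentiable near the true moments and has a non-zero gradient there. For bounded counts, we require $m\le n$. The coefficients $f_1,\ldots,f_m$ of the index are defined by
\begin{equation}\label{Infl}
f(x):=\sum_{k=1}^m\partial_k\varphi\cdot\big(x_{(k)}-\mu_{(k)}\big)=\sum_{s=1}^m f_s\,p_s(x).
\end{equation}
\end{definition}

The coefficients depend on the marginal distribution but not on $\rho$. The dispersion indices have order two, and the skewness index has order three.

\section{Regular estimation with missing data}\label{SecReg}

Let $O_t=1$ if $X_t$ is available and $O_t=0$ if not. The data are $(O_t,O_tX_t)$ for $t=1,\ldots,T$. We work under the following assumptions.
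\begin{itemize}
\item[(A)] $(X_t)_{\bbz}$ is a stationary Poi-INAR(1) or BAR(1) process with $\rho\in(0,1)$.
\item[(B)] $(O_t)_{\bbz}$ is stationary, ergodic and independent of $(X_t)$, with $\tau=\e[O_t]>0$.
\end{itemize}
Put $\tau(h)=\e[O_0O_h]$. The \emph{gap} $G$ is distributed like $\min\{t\ge1:O_t=1\}$ given $O_0=1$. We speak of \emph{renewal missingness} if, given $O_0=1$, the successive gaps are independent. The main example is the \emph{Markov model}, in which $(O_t)$ is a Markov chain with $\tau(h)=\tau^2+\tau(1-\tau)r^{|h|}$, where $\tau\in(0,1)$ and $r\in[0,1)$. With $q=\tau(1-r)$, its gap distribution is
\begin{equation}\label{GapLaw}
\Pro(G=1)=\tau+(1-\tau)r,\qquad \Pro(G=g)=(1-\tau)(1-r)\,q(1-q)^{g-2}\quad(g\ge2).
\end{equation}
These probabilities are non-increasing, because $\Pro(G=2)\le q\le\tau\le\Pro(G=1)$.

A diagnostic statistic has to follow its index when the model is slightly wrong. Without such a requirement, the constant $1$ would be a perfect estimator of the dispersion index. The usual formalization is regularity \citep[Chapter~25]{vdV98}.

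A \emph{score} is a bounded function $\ell=\ell(X_{-k},\ldots,X_0)$, for some $k\in\bbn$, such that $\e[\ell\mid X_{-k},\ldots,X_{-1}]=0$. For small $|\varepsilon|$, let $\Pro^\ell_\varepsilon$ be the law under which $(X_t)$ is the stationary Markov chain of order $k$ with transition probabilities
\begin{equation}\label{Sub}
\Pro(X_0=x_0\mid X_{-1}=x_{-1})\,\big(1+\varepsilon\,\ell(x_{-k},\ldots,x_0)\big),
\end{equation}
while $(O_t)$ keeps its law and remains independent of $(X_t)$. These chains are geometrically ergodic and have all moments (Appendix~\ref{AppSub}). So they belong to the class of count processes treated by \citet{Nik24}.

\begin{definition}
An estimator $\check I$ of $I$ is regular with limit $Z$ if, for every score $\ell$ (including $\ell=0$),
\[
\sqrt T\,\Big(\check I-I\big(\Pro^\ell_{1/\sqrt T}\big)\Big)\ \xrightarrow{\ d\ }\ Z\qquad\text{under }\Pro^\ell_{1/\sqrt T}.
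\]
\end{definition}

The limit need not be normal, and the estimator may use the law of $(O_t)$. The amplitude-modulated estimator $\hat I$ is obtained by inserting $\hat\mu_{(k)}=\sum_tO_t(X_t)_{(k)}/\sum_tO_t$ into $\varphi$.

\begin{proposition}\label{PropAM}
Under \textup{(A)} and \textup{(B)}, $\hat I$ is regular with limit $\mathcal N(0,V)$, where
\[
V=\sum_{s=1}^mf_s^2\,\kappa(s),\qquad \kappa(s)=\frac1{\tau^2}\sum_{h\in\bbz}\tau(h)\,\rho^{s|h|}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{AppUp}.
\end{proof}

This is the variance from \citet[Theorem~3.1]{Nik24}, written in the basis $(p_s)$. In the Markov model, $\kappa(s)$ agrees with equation (4.4) of that article. Under renewal missingness, summing over the observations that follow a given one yields
\begin{equation}\label{KappaRen}
\kappa(s)=\frac1\tau\cdot\frac{1+\phi_s}{1-\phi_s},\qquad \phi_s:=\e[\rho^{sG}]\le\rho^s.
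\end{equation}

\section{Gap-weighted indices}\label{SecGap}

An isolated observation tells us more about the marginal distribution than one in the middle of a cluster. By \eqref{Eigen}, the sequence $p_s(X_t)$ has an AR(1) covariance with parameter $\rho^s$, so each degree $s$ calls for its own weights.

Let $t_1<\cdots<t_N$ be the observation times in $\{1,\ldots,T\}$, and let $G_i=t_i-t_{i-1}$, with $G_1=G_{N+1}=\infty$. For $|\lambda|<1$ and a polynomial $p$, define
\[
\theta(\lambda,g)=\frac{1-\lambda^g}{1+\lambda^g},\qquad
w_i(\lambda)=\frac{\theta(\lambda,G_i)+\theta(\lambda,G_{i+1})}2,\qquad
\mathbb A_\lambda\,p=\frac{\sum_iw_i(\lambda)\,p(X_{t_i})}{\sum_iw_i(\lambda)}.
\]
Let $\hat\rho\in(-1,1)$ be any consistent estimator of $\rho$. One is obtained from the sample correlation of the available pairs at a lag $h\ge1$ with $\tau(h)>0$. Let $\hat p_s$ be the orthonormal polynomials of $\poi(\hat\mu_{(1)})$ or $\bin(n,\hat\mu_{(1)}/n)$, and expand $x_{(k)}=\sum_{s=0}^k\hat c_{ks}\,\hat p_s(x)$. The \emph{gap-weighted estimator} is
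\begin{equation}\label{GW}
\tilde I=\varphi(\tilde\mu_{(1)},\ldots,\tilde\mu_{(m)}),\qquad
\tilde\mu_{(k)}=\hat c_{k0}+\sum_{s=1}^k\hat c_{ks}\,\mathbb A_{\hat\rho^s}\,\hat p_s .
\end{equation}
It is well defined with probability tending to one.

\begin{theorem}\label{ThGap}
Under \textup{(A)} and \textup{(B)}, $\tilde I$ is regular with limit $\mathcal N(0,V^\ast)$, where
\[
V^\ast=\sum_{s=1}^mf_s^2\,\kappa^\ast(s),\qquad
\kappa^\ast(s)=\frac1{\tau\,\e[\theta(\rho^s,G)]}\ \le\ \kappa(s).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{AppUp}.
\end{proof}

Unlike $\kappa(s)$, the factor $\kappa^\ast(s)$ is not affected by dependence between the gaps.

\section{A lower bound for arbitrary missingness}\label{SecLow}

The next theorem shows that little can be gained beyond gap weighting. Its constant depends neither on the model parameters, nor on the pattern of missingness, nor on the order of the index.

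\begin{theorem}\label{ThLow}
Assume \textup{(A)} and \textup{(B)}, and let $I$ be an index of any order $m$. The limit $Z$ of every regular estimator satisfies
\begin{align*}
(i)\quad&\Var Z\ \ge\ \sum_{s=1}^m\frac{f_s^2}{\tau\,\e\big[\theta(\rho^s,G)\,(1+\frac14\ind\{G\ge2\})\big]}\ \ge\ \frac45\,V^\ast,\\
(ii)\quad&\Var Z\ \ge\ \sum_{s=1}^mf_s^2\,\frac{1+\rho^s}{1-\rho^s}.
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppLow}.
\end{proof}

Part (ii) is the familiar complete-data bound, which is included for comparison. The two parts have the following consequences for amplitude modulation.

\begin{corollary}\label{CorGen}
In the setting of Theorem~\ref{ThLow}, $\Var Z\ge\tau V$. Under renewal missingness, also $\Var Z\ge\frac25V$.
\end{corollary}
\begin{proof}
Since $\tau(h)\le\tau$, we have $\tau\kappa(s)\le(1+\rho^s)/(1-\rho^s)$, and (ii) applies. Since $\theta(\rho^s,g)\le1-\rho^{sg}$, formula \eqref{KappaRen} gives $\kappa^\ast(s)\ge\kappa(s)/2$, and (i) applies.
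\end{proof}

The first inequality looks crude, but it cannot be improved under mixing conditions alone.

\begin{proposition}\label{PropTau}
Fix the marginal distribution, the index and $\tau\in(0,1)$. The supremum of $V/V^\ast$ over $\rho\in(0,1)$ and over all exponentially $\alpha$-mixing processes $(O_t)$ that satisfy \textup{(B)} with rate $\tau$ equals $1/\tau$.
\end{proposition}
\begin{proof}
The upper bound is Corollary~\ref{CorGen}. For the converse, take $O_t=\max\{O_t',O_t''\}$ with independent components. Here, $(O''_t)$ is i.i.d.\ with mean $\varepsilon\in(0,\tau)$, and $(O_t')$ follows the Markov model with dependence parameter $r$ and mean $\tau'=(\tau-\varepsilon)/(1-\varepsilon)$. Write $\lambda=\rho^s$. From $\tau(h)\ge\e[O_0'O_h']$, we get
\[
\liminf_{r\to1}\kappa(s)\ge\frac{\tau'}{\tau^2}\cdot\frac{1+\lambda}{1-\lambda}.
\]
The number $1/\kappa^\ast(s)$ is the long-run sum of $\theta(\lambda,G_i)$ per unit of time. As $\theta(\lambda,\cdot)$ is subadditive, additional observations cannot increase $\kappa^\ast(s)$. Comparing with the pattern $(O_t'')$ and using $\kappa^\ast\le\kappa$ for it, we obtain
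\[
\kappa^\ast(s)\le\frac{1+\lambda}{1-\lambda}+\frac{1-\varepsilon}{\varepsilon}.
\]
Now let $r\to1$, then $\rho\to1$, and then $\varepsilon\to0$.
\end{proof}

\section{The sharp factor under Markov missingness}\label{SecTwo}

For the Markov model, Corollary~\ref{CorGen} limits the possible reduction of variance to the factor $5/2$. For indices of order at most three, a different family of perturbations gives the exact constant.

\begin{theorem}\label{ThTwo}
Assume \textup{(A)}, \textup{(B)} and renewal missingness with $\Pro(G=1)\ge\Pro(G=2)\ge\cdots$, as in the Markov model. Let $I$ be an index of order $m\le3$. Then the limit $Z$ of every regular estimator satisfies
\[
\Var Z\ >\ \tfrac12\,V.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{AppTwo}.
\end{proof}

The idea is easiest to describe for \eqref{INAR}, where $X_t$ counts the individuals alive at time $t$. To change $\e[p_s(X_t)]$, one changes how often $s$ lifetimes overlap. An overlap that lies strictly between two observation times still leaves a trace, because each individual may be seen before or after it. We erase this trace by an opposite perturbation of lifetimes that narrowly fail to overlap. What remains can be bounded by polynomials.

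\begin{proposition}\label{PropTwo}
In the Markov model, for every fixed marginal distribution and every index,
\[
\lim_{\rho\to1}\ \lim_{\tau\to0}\ \frac V{V^\ast}=1+r.
\]
Hence, for no index of order $m\le3$ can the constant $\frac12$ in Theorem~\ref{ThTwo} be increased.
\end{proposition}
\begin{proof}
Let $\lambda=\rho^s$. By \eqref{GapLaw}, as $\tau\to0$, the variable $\lambda^G$ converges in distribution to a variable that equals $\lambda$ with probability $r$ and $0$ otherwise. So \eqref{KappaRen} gives
\[
\frac{\kappa(s)}{\kappa^\ast(s)}\ \longrightarrow\
\frac{1+r\lambda}{1-r\lambda}\Big(1-r+r\,\frac{1-\lambda}{1+\lambda}\Big).
\]
For each $s$, the right-hand side tends to $1+r$ as $\rho\to1$. Finally, let $r\to1$.
\end{proof}

In this limit, the data consist of distant clusters, and each cluster is worth a single observation. Amplitude modulation weights the clusters by their geometrically distributed sizes, which costs the factor $1+r$.

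\begin{remark}
Negative autocorrelation cannot be admitted in Theorem~\ref{ThTwo} as it stands. The proofs of Proposition~\ref{PropAM} and Theorem~\ref{ThGap} remain valid for a BAR(1) process with $\rho<0$. Take $\pi=\frac12$, $r=0$ and $\rho\to-1$. Then $\kappa(1)\to(1-\tau)/\tau$, whereas $\kappa^\ast(1)\le\tau^{-2}(1+\rho)/(1-\rho)\to0$. So the gain for the mean is unbounded.
\end{remark}

\section{Dispersion and skewness indices}\label{SecInd}

With $\mu=\mu_{(1)}$, the indices studied by \citet{Nik24} are
\[
I^\poi=\frac{\Var X_t}{\mu},\qquad I^\bin=\frac{\Var X_t}{\mu(1-\mu/n)},\qquad I_\skw=\frac{\mu_{(3)}}{\mu_{(2)}\,\mu}.
\]
Their variances are given in Corollaries~4.2 and~5.2 and Theorems~6.1 and~6.2 of that article. In our notation, they read as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Index & Model & $V$\\
\midrule
$I^\poi$ & Poi-INAR(1) & $2\kappa(2)$\\
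$I^\bin$ & BAR(1), $n\ge2$ & $2(1-\frac1n)\kappa(2)$\\
$I_\skw$ & Poi-INAR(1) & $\mu^{-3}\big(8\mu\,\kappa(2)+6\kappa(3)\big)$\\
$I_\skw$ & BAR(1), $n\ge3$ & $\frac{(n-2)(n-\mu)^3}{(n-1)n^3\mu^3}\big(8\mu\frac{n-2}{n-\mu}\,\kappa(2)+6\kappa(3)\big)$\\
\bottomrule
\end{tabular}
\end{center}
The variance $V^\ast$ of the gap-weighted version results from replacing $\kappa$ by $\kappa^\ast$. Theorems~\ref{ThGap}, \ref{ThLow} and~\ref{ThTwo} and Proposition~\ref{PropTwo} combine to the following statement.

\begin{corollary}
Assume \textup{(A)}, \textup{(B)} and the Markov model. In each of the four cases, let $V_{\textup{opt}}$ be the infimum of $\Var Z$ over all regular estimators. Then, for every fixed marginal distribution,
\[
\tfrac45V^\ast\le V_{\textup{opt}}\le V^\ast\qquad\text{and}\qquad
\sup_{\rho,\tau,r}\ \frac V{V_{\textup{opt}}}=2,
\]
where the supremum is not attained.
\end{corollary}

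For moderate parameters, the possible gain is much smaller than the worst case. Table~\ref{Tab} evaluates our formulas for two scenarios from the simulation study of \citet{Nik24}. No regular estimator of a dispersion index saves more than 4\% of the variance in the first scenario, or more than 10\% in the second.

\begin{table}[ht]
\centering
\caption{Variance factors of the dispersion indices for $\rho=0.5$ and $r=0.6$.}\label{Tab}
\smallskip
\begin{tabular}{cccc}
\toprule
$\tau$ & $\kappa(2)$ & $\kappa^\ast(2)$ & lower bound from Theorem~\ref{ThLow}(i)\\
\midrule
0.8 & 2.00 & 1.99 & 1.93\\
0.4 & 3.70 & 3.62 & 3.34\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{SecCon}

We compared amplitude modulation with all regular estimators at positively correlated Poi-INAR(1) and BAR(1) processes whose counts are missing completely at random. In the Markov model, the dispersion and skewness indices are always more than 50\% efficient, and this figure is sharp. For general stationary ergodic patterns, their efficiency can be arbitrarily close to $\tau$. Gap weighting guarantees 80\% in all these situations.

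We have not determined the information bound at a given parameter value, but only located it between $\frac45V^\ast$ and $V^\ast$. It also remains open whether the factor two extends to indices of order $m\ge4$. For them, our results place the sharp constant in the Markov model between $2$ and $5/2$.

\clearpage
\appendix
\section{Proofs and auxiliary results}

For a centered, square-integrable variable $U$, let $U_t$ be its shift by $t$ time steps, and put $S_T(U)=T^{-1/2}\sum_{t=1}^TU_t$. Unmarked norms are $L^2$-norms. We use the central limit theorem for stationary, ergodic, square-integrable martingale differences \citep{Bil61}. The pair $(X_t,O_t)$ is ergodic, since its components are independent, one being mixing and the other ergodic.

\subsection{The perturbed processes}\label{AppSub}

This subsection is standard perturbation theory, cf.\ \citet{Kar96}. Let $Q$ be the transition operator of the block chain $(X_{t-k+1},\ldots,X_t)$, and let $\varpi$ be its stationary law. We let $Q$ act on functions with finite supremum norm relative to the weight $\sum_j2^{x_j}$. For \eqref{INAR}, we have the drift condition
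\[
\e[2^{X_1}\mid X_0=x]=(1+\rho)^xe^{\mu(1-\rho)}=o(2^x),
\]
and for \eqref{BAR} the state space is finite. Hence $Q^t-1\otimes\varpi$ tends to zero geometrically in operator norm \citep[Theorem~16.0.1]{MT09}.

The operator belonging to \eqref{Sub} is $Q+\varepsilon R$, where $R$ is bounded and $R1=0$. Modulo constants, its spectral radius stays below one for small $|\varepsilon|$. So the perturbed chain is geometrically ergodic in the same norm. Its stationary law is $\varpi\sum_{j\ge0}(\varepsilon RH)^j$ with $H=\sum_{t\ge0}(Q^t-1\otimes\varpi)$. The term $j=1$ and \eqref{Infl} give
\begin{equation}\label{Deriv}
I(\Pro^\ell_\varepsilon)=I+\varepsilon\,\fa(\ell)+o(\varepsilon),\qquad \fa(\ell)=\sum_{t\ge0}\e[\ell\,f(X_t)].
\end{equation}
Moreover, the law of the initial block converges in total variation as $\varepsilon\to0$. Expanding $\sum_t\log(1+\ell_t/\sqrt T)$, we find that the complete-data log-likelihood ratio of $\Pro^\ell_{1/\sqrt T}$ to $\Pro$ is
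\begin{equation}\label{LAN}
S_T(\ell)-\tfrac12\e[\ell^2]+o_P(1),\qquad\text{where }S_T(\ell)\xrightarrow{d}\mathcal N(0,\e[\ell^2]).
\end{equation}

\subsection{Proofs of Proposition \ref{PropAM} and Theorem \ref{ThGap}}\label{AppUp}

By \eqref{Eigen}, the variables $e_t^{(s)}=p_s(X_t)-\rho^sp_s(X_{t-1})$ are martingale differences with variance $1-\rho^{2s}$, and they are uncorrelated for different $s$. We shall show that both estimators have an expansion
\begin{equation}\label{Lin}
\sqrt T(\check I-I)=\sum_{s=1}^m\frac{f_s}{(1-\rho^s)\,\e[W_0^{(s)}]}\cdot\frac1{\sqrt T}\sum_{t=1}^TW_t^{(s)}e_t^{(s)}+o_P(1),
\end{equation}
where the $W_t^{(s)}$ are bounded stationary functions of $(O_t)$. Include the whole pattern in the initial $\sigma$-field. Then \eqref{Lin} and $S_T(\ell)$ are jointly asymptotically normal, with covariance $\sum_sf_s\,\e[\ell\,p_s(X_0)]/(1-\rho^s)=\fa(\ell)$. By \eqref{Deriv}, \eqref{LAN} and Le Cam's third lemma, \eqref{Lin} thus implies regularity. From now on, $\lambda=\rho^s$, and the superscript $s$ is dropped.

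\medskip\noindent\emph{Amplitude modulation.}
Put $W_t=\sum_{j\ge0}\lambda^jO_{t+j}$. Since $p_s(X_t)=\sum_{j\ge0}\lambda^je_{t-j}$, we have $\sum_{t=1}^TO_tp_s(X_t)=\sum_{t=1}^TW_te_t+O_P(1)$. Furthermore, $(1-\lambda)\e[W_0]=\tau$ and $(1-\lambda^2)\e[W_0^2]=\tau^2\kappa(s)$. The delta method gives \eqref{Lin} with variance $V$.

\medskip\noindent\emph{Gap weighting with known parameters.}
Comparing coefficients shows that
\begin{equation}\label{Tele}
\sum_{i=1}^Nw_i(\lambda)\,p_s(X_{t_i})=p_s(X_{t_1})+\sum_{i=2}^N\frac{p_s(X_{t_i})-\lambda^{G_i}p_s(X_{t_{i-1}})}{1+\lambda^{G_i}}.
\end{equation}
If $t'<t\le t''$ for successive observation times $t',t''\in\bbz$, put $W_t=\lambda^{t''-t}/(1+\lambda^{t''-t'})$. Then \eqref{Tele} equals $\sum_{t=1}^TW_te_t+O_P(1)$. Summation over a gap and the ergodic theorem give
\[
(1-\lambda)\,\e[W_0]=(1-\lambda^2)\,\e[W_0^2]=\tau\,\e[\theta(\lambda,G)]=\lim_{T\to\infty}\frac1T\sum_iw_i(\lambda).
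\]
So $\sqrt T\sum_sf_s\,\mathbb A_{\rho^s}p_s$ equals the right-hand side of \eqref{Lin}, with variance $V^\ast$.

\medskip\noindent\emph{Estimated parameters.}
For a fixed polynomial $p$, write $\mathsf Ep=\e[p(X_0)]$ and
\[
M_T(\xi)=T^{-1/2}\sum_iw_i(\xi)\big(p(X_{t_i})-\mathsf Ep\big).
\]
The derivative $\partial_\xi\theta(\xi,g)$ is bounded uniformly in $g$ for $\xi$ near $\lambda$, and $p(X_t)$ has absolutely summable autocovariances. Hence $\e[M_T'(\xi)^2]\le C$ near $\lambda$, which gives
\[
\e\sup_{|\xi-\lambda|\le\varepsilon}|M_T(\xi)-M_T(\lambda)|\le2\varepsilon\sqrt C.
\]
Also, $T^{-1}\sum_iw_i(\xi)$ is Lipschitz near $\lambda$, uniformly in $T$. Therefore,
\[
\sqrt T(\mathbb A_{\hat\rho^s}-\mathsf E)p=\sqrt T(\mathbb A_{\lambda}-\mathsf E)p+o_P(1)=O_P(1).
\]
By \eqref{GW}, $\tilde\mu_{(k)}-\mu_{(k)}=\sum_{s\ge1}\hat c_{ks}(\mathbb A_{\hat\rho^s}-\mathsf E)\hat p_s$, where $\mathsf E$ acts as a linear functional on polynomials. The numbers $\hat c_{ks}$ and the coefficients of $\hat p_s$ are consistent, so replacing them by their limits causes an error $o_P(T^{-1/2})$. The delta method yields $\sqrt T(\tilde I-I)=\sqrt T\sum_sf_s\,\mathbb A_{\rho^s}p_s+o_P(1)$, as required.

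\medskip\noindent\emph{Comparison.}
Given $(O_t)$, the covariance of \eqref{Tele} with $p_s(X_{t_j})$ is
\[
\lambda^{t_j-t_1}+\sum_{i=2}^j(1-\lambda^{G_i})\lambda^{t_j-t_i}=1.
\]
So the covariance of \eqref{Tele} with $\sum_jp_s(X_{t_j})$ equals $\tau T$. The two variances are asymptotically $T/\kappa^\ast(s)$ and $T\tau^2\kappa(s)$. The Cauchy--Schwarz inequality gives $\kappa^\ast(s)\le\kappa(s)$.\qed

\subsection{Representation by random intervals}\label{AppInt}

Put $\delta=-\log\rho$. On the set of intervals $A=[a,b)\subset\mathbb R$, consider the measure $\nu(dA)=e^{-(b-a)}\,da\,db$ and the functions $\chi_u(A)=\ind\{u\in A\}$. The intervals containing $[u,v]$ have mass $e^{-(v-u)}$. Under the normalized restriction of $\nu$ to them, $u-a$ and $b-v$ are independent standard exponential variables.

In both models, we can write $X_t=Y(\delta t)$ with a process $Y$ in continuous time.
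\begin{itemize}
\item For \eqref{INAR}, let $\Xi$ be a Poisson process of intervals with intensity $\mu\nu$, and let $Y(u)$ count the intervals that contain $u$. This is the M/M/$\infty$ queue.
\item For \eqref{BAR}, cut $\mathbb R$ into intervals at the points of a Poisson process of rate one, and give the intervals independent $\bin(1,\pi)$ marks $B_A$. The mean measure of the intervals is $\nu$. Take $n$ independent copies, and let $Y(u)$ be the sum of the $n$ marks at time $u$.
\end{itemize}

Let $\bbt\subset\mathbb R$ be locally finite. A \emph{cell} consists of all intervals with a given non-empty intersection $A\cap\bbt$. For $h\in L^2(\nu^s)$, let $\Pi h$ be the $\nu^s$-average of $h$ on each product of $s$ cells. On tuples in which some interval misses $\bbt$, put $\Pi h=0$. Then $\Pi$ is an orthogonal projection, and it acts on tensor products factor by factor.

\begin{lemma}\label{LemRep}
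For $1\le s\le m$, there are linear isometries $\Lambda_s$ from the symmetric functions in $L^2(\nu^s)$ to the centered square-integrable random variables. They commute with time shifts, have mutually orthogonal ranges, and satisfy the following.
\begin{itemize}
\item[(i)] $\Lambda_s(\chi_u^{\otimes s})=p_s(Y(u))$.
\item[(ii)] $\big\|\e\big[\sum_s\Lambda_sh_s\mid Y(u),\,u\in\bbt\big]\big\|^2\le\sum_s\|\Pi h_s\|^2$.
\item[(iii)] If $h$ vanishes unless all $s$ intervals lie in a fixed bounded set, then $\e[\Lambda_sh\mid(X_t)_\bbz]$ depends on finitely many $X_t$.
\end{itemize}
\end{lemma}

\begin{proof}
For (ii), it suffices to find a $\sigma$-field $\mathcal G$ that contains the $Y(u)$, $u\in\bbt$, and satisfies $\e[\Lambda_sh\mid\mathcal G]=\Lambda_s\Pi h$ for all $s$.

\emph{Poisson case.} Put $\Lambda_s=\mathcal I_s/\sqrt{s!\,\mu^s}$, where $\mathcal I_s$ is the multiple Wiener--It\^o integral of $\Xi$. These maps are isometries with orthogonal ranges. For bounded integrable $g$, they have the generating function
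\begin{equation}\label{Expo}
e^{-z\mu\int g\,d\nu}\prod_{A\in\Xi}\big(1+zg(A)\big)=\sum_{s\ge0}\frac{z^s}{s!}\,\mathcal I_s(g^{\otimes s}),
\end{equation}
see \citet{Sur84} and \citet[Chapters~12 and~18]{LP17}. For $g=\chi_u$, this is the generating function of the Charlier polynomials, which gives (i). Let $\mathcal G$ be generated by the numbers of intervals in the cells. Given $\mathcal G$, the intervals in a cell are independent draws from the normalized restriction of $\nu$, and the intervals that miss $\bbt$ keep their law. So conditioning \eqref{Expo} on $\mathcal G$ replaces $g$ by $\Pi g$. The claim follows, since the tensor powers $g^{\otimes s}$ span a dense set of symmetric functions.

\emph{Binomial case.} For copy $j$, put $\Lambda^{(j)}g=\sum_Ag(A)(B_A-\pi)/\sqrt{\pi(1-\pi)}$, where the sum runs over its intervals. This is an isometry on $L^2(\nu)$. Define
\[
\Lambda_s(g_1\otimes\cdots\otimes g_s)=\binom ns^{-1/2}\sum_{j_1<\cdots<j_s}\Lambda^{(j_1)}g_1\cdots\Lambda^{(j_s)}g_s.
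\]
By independence of the copies, these maps extend to isometries with orthogonal ranges. The variables $\Lambda_s(\chi_u^{\otimes s})$ are orthonormal polynomials in $Y(u)$ of degree $s$ with positive leading coefficients, which gives (i).

Let $\mathcal G$ record, for each copy, the non-empty sets $A\cap\bbt$ and their marks. The other marks remain centered given $\mathcal G$. About the cuts, $\mathcal G$ only reveals which gaps of $\bbt$ contain at least one. The left end of a recorded interval is the last cut in such a gap, and its right end is the first cut in another one. So the two ends are independent with truncated exponential laws, exactly as under $\nu$ on the cell. Thus $\e[\Lambda^{(j)}g\mid\mathcal G]=\Lambda^{(j)}\Pi g$, and independence extends this to $\Lambda_s$.

\emph{Part (iii).} Choose $R\in\delta\bbn$ such that $(-R,R)$ contains the closure of the bounded set. The configuration clipped to $[-R,R]$ determines $\Lambda_sh$ and the path of $Y$ on $[-R,R]$. By lack of memory, the conditional law of the remaining path of $Y$, given this configuration, depends only on $Y(-R)$ and $Y(R)$. Hence only the $X_t$ with $|\delta t|\le R$ matter.
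\end{proof}

\subsection{A variance inequality}\label{AppVar}

Let $\mathcal D$ be generated by all $(O_t,O_tX_t)$, $t\in\bbz$. For a centered, square-integrable function $U$ of the interval configuration, define
\begin{gather*}
\|U\|_\ast=\limsup_T\|S_T(U)\|,\qquad \fb(U)=\limsup_T\big\|\e[S_T(U)\mid\mathcal D]\big\|,\\
\fa(U)=\lim_T\e\big[S_T(U)\,S_T(f(X_0))\big].
\end{gather*}
For scores, $\fa$ agrees with \eqref{Deriv}. Call $U$ \emph{local} if $\e[U\mid(X_t)_\bbz]$ depends on finitely many $X_t$. The following version of the information inequality avoids the likelihood of the incomplete data.

\begin{lemma}\label{LemVar}
Let $Z$ be the limit of a regular estimator, with $\Var Z<\infty$. If $U$ is a $\|\cdot\|_\ast$-limit of local variables, then $\fa(U)^2\le\Var Z\cdot\fb(U)^2$.
\end{lemma}

\begin{proof}
First, let $U=\ell$ be a score, and put $Z_T=\sqrt T(\check I-I)$. Along a subsequence, $(Z_T,S_T(\ell))$ converges in distribution to some $(Z,S)$. Let $\psi(x)=M\tanh(x/M)$. Apply regularity, \eqref{Deriv}, \eqref{LAN} and Le Cam's third lemma to the score $\varepsilon\ell$. This gives
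\[
\e\big[\psi(Z)\,e^{\varepsilon S-\varepsilon^2\e[\ell^2]/2}\big]=\e\big[\psi(Z+\varepsilon\,\fa(\ell))\big].
\]
Differentiation at $\varepsilon=0$ yields $\e[\psi(Z)S]=\fa(\ell)\,\e[\psi'(Z)]$. On the other hand, $Z_T$ is $\mathcal D$-measurable, so
\[
\big(\e[\psi(Z_T)S_T(\ell)]\big)^2\le\Var\psi(Z_T)\cdot\big\|\e[S_T(\ell)\mid\mathcal D]\big\|^2.
\]
We may pass to the limit by uniform integrability. As $\psi$ is 1-Lipschitz, $\Var\psi(Z)\le\Var Z$. Letting $M\to\infty$ proves the claim for scores.

Both $\fa$ and $\fb$ are Lipschitz with respect to $\|\cdot\|_\ast$. So the existence of $\fa$ and the inequality carry over to $\|\cdot\|_\ast$-limits. For martingale differences, $\|\cdot\|_\ast$ is the $L^2$-norm. Hence truncation and recentering extend the claim to square-integrable martingale differences that depend on finitely many $X_t$.

Finally, let $U$ be local. Replacing $U$ by $\e[U\mid(X_t)_\bbz]$, or by a shift, changes neither $\fa$ nor $\fb$. So we may assume that $U$ is a function of $X_{-k},\ldots,X_0$. We use the martingale approximation of \citet{Gor69}. By \eqref{Eigen}, the series $\Psi=\sum_{j\ge1}\e[U_j\mid X_0,X_{-1},\ldots]$ converges geometrically in $L^2$. Then $U+\Psi-\Psi_{-1}$ is a martingale difference that depends on $X_{-k},\ldots,X_0$, and $\|\Psi-\Psi_{-1}\|_\ast=0$.
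\end{proof}

We apply the lemma as follows. Suppose that $U^{(1)},\ldots,U^{(m)}$ are $\|\cdot\|_\ast$-limits of local variables, and that for some $J_1,\ldots,J_m>0$ and all real $z_1,\ldots,z_m$,
\begin{equation}\label{Cond}
\fa(U^{(s)})=f_s,\qquad \fb\Big(\sum_sz_sU^{(s)}\Big)^2\le\sum_sz_s^2J_s.
\end{equation}
Then the choice $z_s=f_s/J_s$ gives
\begin{equation}\label{Bound}
\Var Z\ge\sum_{s=1}^mf_s^2/J_s.
\end{equation}

\subsection{Proof of Theorem \ref{ThLow}}\label{AppLow}

We need an elementary inequality for $\Shi y=\int_0^yx^{-1}\sinh x\,dx$.

\begin{lemma}\label{LemShi}
For $y>0$, it holds that $4y\Shi y\le(1+5\tanh y)\sinh y$.
\end{lemma}

\begin{proof}
For $y\le1.3$, use $\Shi y\le\sinh y$ and $4y\le1+5\tanh y$. The latter follows from concavity and $\tanh1.3>0.86$.

Now let $y\ge1.3$. The right-hand side equals $\sinh y+5\cosh y-5/\cosh y\ge3e^y-8e^{-y}$. So it suffices to show that $F(y)=(3e^y-8e^{-y})/(4y)-\Shi y$ is positive. We have
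\[
4y^2F'(y)=(y-3)e^y+(10y+8)e^{-y}.
\]
The function $2y+\log(3-y)-\log(10y+8)$ is concave on $[1.3,2.8]$ and positive at both ends, so $F'<0$ there. Clearly $F'>0$ on $[3,\infty)$. On $[2.8,3]$, we have $F'\le36e^{-2.8}/(4\cdot2.8^2)<0.07$. Therefore $F\ge F(3)-0.014$ on $[1.3,\infty)$. The power series gives $\Shi3<4.9735$, so that $F(3)>4.9881-4.9735>0.014$.
\end{proof}

Take $U^{(s)}=e_0^{(s)}/(1+\rho^s)$. By \eqref{Eigen}, $\fa(U^{(s)})=f_s$ and $\|U^{(s)}\|^2=\theta(\rho^s,1)$. Since $\fb\le\|\cdot\|_\ast$, condition \eqref{Cond} holds with $J_s=\theta(\rho^s,1)$. This proves (ii).

For (i), split $\sum_tU_t^{(s)}$ into the sums over the gaps. The two incomplete gaps at the ends contain $o(T)$ terms in expectation and can be neglected. Condition on $(O_t)$. By the Markov property, the conditional expectation of a gap sum given $\mathcal D$ depends only on the two counts that bound the gap. These conditional expectations are martingale differences, so their squared norms add up.

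For the gap from $0$ to $g$, put $t=\delta g$. We have $\sum_{j=1}^gU_j^{(s)}=\Lambda_sh_{s,g}$ with
\[
h_{s,g}=\tfrac12\big(\chi_t^{\otimes s}-\chi_0^{\otimes s}\big)+\tanh(s\delta/2)\sideset{}{'}\sum_{j=0}^g\chi_{\delta j}^{\otimes s},
\]
where the prime means that the first and the last term are halved. Let $\Pi$ refer to $\bbt=\{0,t\}$. By Lemma~\ref{LemRep}(ii), condition \eqref{Cond} holds with $J_s=\tau\,\e\|\Pi h_{s,G}\|^2$. For $g=1$, we have $\|\Pi h_{s,1}\|^2=\theta(\rho^s,1)$. So it remains to prove that
\begin{equation}\label{FiveFourth}
\|\Pi h_{s,g}\|^2\le\tfrac54\,\theta(\rho^s,g)=\tfrac54\tanh y,\qquad y=st/2.
\end{equation}

For $u,v\in[0,t]$, put $K(u,v)=\langle\Pi\chi_u,\Pi\chi_v\rangle$. The projection fixes $\chi_0$ and $\chi_t$, and the two parts of $h_{s,g}$ are orthogonal by time reversal. Hence
\begin{equation}\label{NormK}
\|\Pi h_{s,g}\|^2=\tfrac12(1-e^{-st})+\tanh^2(s\delta/2)\sideset{}{'}\sum_{i=0}^g\sideset{}{'}\sum_{j=0}^gK(\delta i,\delta j)^s.
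\end{equation}
Let $c=e^{-t}$ and $x_v=(e^{-v}-c)/(1-c)$. The cells $\{0,t\}$, $\{0\}$, $\{t\}$ have the masses $c$, $1-c$, $1-c$, and $\Pi\chi_v$ takes the values $1$, $x_v$, $x_{t-v}$ on them. This gives
\begin{equation}\label{Kform}
K(u,v)=x_v\,e^{-u}+x_{t-v}\,e^{-(t-u)}+c\,(1-x_v-x_{t-v}).
\end{equation}
All three coefficients are non-negative, since $1-x_v-x_{t-v}=(1-e^{-v})(1-e^{-(t-v)})/(1-c)$. We use this twice.

First, $K(\cdot,v)^s$ is a non-negative combination of the functions $e^{ku}$ with $|k|\le s$. For these,
\[
\sideset{}{'}\sum_{i=0}^ge^{k\delta i}=\frac k2\coth\Big(\frac{k\delta}2\Big)\int_0^te^{ku}du\le\frac s2\coth\Big(\frac{s\delta}2\Big)\int_0^te^{ku}du,
\]
where the case $k=0$ is understood as a limit. Applying this in both variables, we bound the last term of \eqref{NormK} by $\frac{s^2}4\int_0^t\int_0^tK(u,v)^s\,du\,dv$.

Second, $K(\cdot,v)$ is log-convex, with $K(0,v)=e^{-v}$ and $K(t,v)=e^{-(t-v)}$. Therefore $K(u,v)\le\exp(-u-v+2uv/t)$. The substitution $u=t(1+\xi)/2$, $v=t(1+\zeta)/2$ now leads to
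\[
\|\Pi h_{s,g}\|^2\le e^{-y}\sinh y+\frac{y^2e^{-y}}4\int_{-1}^1\!\int_{-1}^1e^{y\xi\zeta}\,d\xi\,d\zeta=e^{-y}(\sinh y+y\Shi y).
\]
By Lemma~\ref{LemShi}, this is at most $\frac54e^{-y}(1+\tanh y)\sinh y=\frac54\tanh y$, which is \eqref{FiveFourth}.\qed

\subsection{Proof of Theorem \ref{ThTwo}}\label{AppTwo}

We verify \eqref{Cond} with
\begin{equation}\label{Goal}
J_1=\tau(1-\phi_1),\qquad J_s=(2-\rho)\,\tau(1-\phi_s)\quad\text{for }s=2,3.
\end{equation}
This suffices. Indeed, \eqref{KappaRen} gives $J_1\kappa(1)=1+\phi_1<2$, and for $s=2,3$,
\[
J_s\,\kappa(s)\le(2-\rho)(1+\rho^2)=2-\rho(1-\rho)^2<2.
\]
So \eqref{Bound} implies $\Var Z>V/2$.

\subsubsection{The perturbation}

For intervals $[a_1,b_1),\ldots,[a_s,b_s)$, put $\sigma=\max_ja_j$, $\eta=\min_jb_j$ and $L=|\eta-\sigma|$. Ties have measure zero and are ignored. The tuple is an \emph{overlap} if $\sigma<\eta$. It is a \emph{near miss} if $\eta<\sigma$ and if $[\eta,\sigma]$ is contained in every interval other than the one ending at $\eta$ and the one starting at $\sigma$.

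For $s=1$, let $h\equiv1$. For $s=2,3$, put $\gamma=s^2/(s+1)^2$ and $k(L)=2-e^{-L}/\gamma$, and define
\begin{equation}\label{Kernel}
h=\begin{cases}
k(L)&\text{on overlaps},\\
-e^{-2L}\,k(L)&\text{on near misses},\\
0&\text{otherwise}.
\end{cases}
\end{equation}
Under $\nu^s$, the pair $(\sigma,L)$ has the density $s^2e^{-sL}$ on overlaps and $s(s-1)e^{-(s-2)L}$ on near misses. So we can define
\[
U^{(s)}=\Lambda_s\big(h\,\ind\{-\delta<\sigma\le0\}\big).
\]
The shifts of a kernel supported on $\{-\delta<\sigma\le0\}$ have disjoint supports. For the corresponding variables, $\|\cdot\|_\ast$ is therefore the $L^2$-norm. By truncation and Lemma~\ref{LemRep}(iii), $U^{(s)}$ is a $\|\cdot\|_\ast$-limit of local variables.

Summing over the shifts gives $\fa(U^{(s)})=f_s\langle h,\chi_0^{\otimes s}\rangle$. Under the probability measure $\chi_0^{\otimes s}\nu^s$, the variables $-\sigma$ and $\eta$ are independent and exponential with rate $s$. So $e^{-L}$ has mean $\gamma$, and $\fa(U^{(s)})=f_s$.

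Let $\cdots<u_0<u_1<\cdots$ be the points of $\bbt=\{\delta t:O_t=1\}$. We call $(u_{i-1},u_i]$ the $i$th gap and put $c_i=e^{-(u_i-u_{i-1})}$. A product of cells determines the gaps that contain $\sigma$ and $\eta$. Hence the functions $\Pi(h\ind\{u_{i-1}<\sigma\le u_i\})$ have disjoint supports. Let $N_i$ be their squared norms.

Now apply Lemma~\ref{LemRep}(ii), given $(O_t)$, to the kernels $h\ind\{0<\sigma\le\delta T\}$. The two incomplete gaps at the ends contribute at most a constant times their length inside $(0,\delta T]$, which is $o(T)$ in expectation. So \eqref{Cond} holds for every $J_s\ge\tau\,\e[N_i]$. Here and below, the expectation is conditional on an observation at $u_i=0$, so that the $c_j$ are independent copies of $c=\rho^G$.

For $s=1$, we have $N_i=1-c_i$, which gives $J_1$. For $s=2,3$, we write $N_i=N_i^0+N_i^++N_i^-$, according to whether $\eta$ lies in the $i$th gap, in a later gap or in an earlier gap. We abbreviate $d=1-c$.

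\subsubsection{Cancellation within a gap}

Consider a product of cells on which $\sigma$ and $\eta$ lie in the same gap. Every interval meets $\bbt$, so the interval starting at $\sigma$ is not the one ending at $\eta$. Exchange these two endpoints. This keeps every interval in its cell, preserves Lebesgue measure and $L$, and maps the overlaps bijectively onto the near misses. Two intervals become shorter by $L$, so the density of $\nu^s$ is multiplied by $e^{2L}$. By \eqref{Kernel}, the integral of $h$ over the product of cells vanishes. Thus $N_i^0=0$.

\subsubsection{Observed overlaps}

Let $E_i=\{u_{i-1}<\sigma\le u_i<\eta\}$. Since $\Pi\ind_{E_i}=\ind_{E_i}$, $\nu^s(E_i)=1-c_i^s$ and $\int_{E_i}e^{-L}d\nu^s=\gamma(1-c_i^{s+1})$, we have
\[
N_i^+=4(1-c_i^s)-4(1-c_i^{s+1})+\gamma^{-2}\,\|\Pi(e^{-L}\ind_{E_i})\|^2.
\]
Factor $e^{-L}=e^{-(u_i-\sigma)}e^{-(\eta-u_i)}$. If exactly $j\ge1$ intervals start in the $i$th gap, the first factor is the maximum of $j$ independent uniform variables on $[c_i,1]$. Its mean is $(j+c_i)/(j+1)$. The second factor is treated in the same way in the gap $l>i$ that contains $\eta$. Each gap $j$ in between contributes the survival probability $c_j^s$ and the square of the factor $c_j$. Hence
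\begin{gather*}
\|\Pi(e^{-L}\ind_{E_i})\|^2=D(c_i)\sum_{l>i}\Big(\prod_{i<j<l}c_j^{s+2}\Big)D(c_l),\\
D(c)=\sum_{j=1}^s\binom sjc^{s-j}d^j\Big(\frac{j+c}{j+1}\Big)^2.
\end{gather*}
By independence and the Cauchy--Schwarz inequality, the expectation is
\begin{equation}\label{CS}
\frac{(\e[D(c)])^2}{\e[1-c^{s+2}]}\le\e\Big[\frac{D(c)^2}{1-c^{s+2}}\Big].
\end{equation}
Multiplying out, we find $D(c)/\gamma=1-c^{s+2}+\omega_s$ with
\[
\omega_2=\tfrac18\,cd\,(1+4c-c^2),\qquad \omega_3=\tfrac1{27}\,cd\,(1+3c+9c^2-4c^3).
\]
We have $0\le\omega_2\le\frac18(1-c^4)$, because $1-3c^2+2c^3=d^2(1+2c)\ge0$. Similarly, $0\le\omega_3\le\frac2{27}(1-c^5)$, because $2+cd-c^3-6c^3d\ge1-6\cdot\frac{27}{256}>0$. Consequently,
\begin{equation}\label{Nplus}
\e[N_i^+]\le\e\big[1-c^s-c^sd\,(3-c)+C_s\,\omega_s\big],\qquad C_2=\tfrac{17}8,\quad C_3=\tfrac{56}{27}.
\end{equation}

\subsubsection{Observed near misses}

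For $z\in[0,1]$, we have $-\frac14\le z(2-z/\gamma)\le\gamma$. So $|h|\le\gamma e^{-L}$ on near misses. As $\Pi$ preserves order, we may replace $h$ by this majorant.

Suppose that $\eta$ lies in gap $l<i$. There are $s(s-1)$ choices for the interval that ends at $\eta$ and the interval that starts at $\sigma$. Factor
\[
e^{-L}=e^{-(u_l-\eta)}\Big(\prod_{l<j<i}c_j\Big)e^{-(\sigma-u_{i-1})}.
\]
For $s=3$, the third interval must contain $[u_l,u_{i-1}]$, which has mass $\prod_{l<j<i}c_j$. Given this, its two ends are independent. The left and right contributions thus separate, and by time reversal they are given by the same function $B_s$:
\[
N_i^-\le\gamma^2s(s-1)\sum_{l<i}B_s(c_l)\Big(\prod_{l<j<i}c_j^s\Big)B_s(c_i).
\]
To compute $B_s$, identify gap $l$ with $(0,t]$, where $c=e^{-t}$. The intervals that meet $\bbt$ and end in this gap have mass $d$. On each of their cells, $\eta$ has the density $e^{-v}/d$ on $(0,t]$. So $e^{-(t-\eta)}$ has mean $ct/d$, and
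\[
B_2(c)=c^2t^2/d.
\]
For $s=3$, the third interval contains $0$ with probability $c$, and then it certainly contains $\eta$. With probability $d$, it starts in the gap, and then it starts before $v$ with probability $(e^{-(t-v)}-c)/d$. Hence
\[
B_3(c)=c\,B_2(c)+d^2\Big(\int_0^t\frac cd\cdot\frac{e^{-(t-v)}-c}d\,dv\Big)^2=\frac{c^3t^2}d+c^2\Big(1-\frac{ct}d\Big)^2.
\]
The inequalities $2\tanh(t/2)\le t\le2\sinh(t/2)$ give $ct^2\le d^2$ and $0\le1-ct/d\le d/(1+c)$. Therefore,
\[
B_2(c)\le cd,\qquad B_3(c)\le c^2d\,\frac{2+c+c^2}{(1+c)^2}.
\]
As in \eqref{CS}, $\e[N_i^-]\le\gamma^2s(s-1)\,\e[B_s(c)^2/(1-c^s)]$. Clearly $B_2(c)^2/(1-c^2)\le c^2d$. Also $B_3(c)^2/(1-c^3)\le\frac12c^3d$, because
\[
(1+c)^4(1+c+c^2)-2c(2+c+c^2)^2=(1-3c+3c^2)+4c^3+7c^4+3c^5+c^6>0.
\]
We conclude that
\begin{equation}\label{Nminus}
\e[N_i^-]\le\tfrac{32}{81}\,\e[c^2d]\quad(s=2),\qquad \e[N_i^-]\le\tfrac{243}{256}\,\e[c^3d]\quad(s=3).
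\end{equation}

\subsubsection{Averaging over the gaps}

Add \eqref{Nplus} and \eqref{Nminus}. A comparison of coefficients shows that
\begin{align*}
-c(3-c)+\tfrac{17}{64}(1+4c-c^2)+\tfrac{32}{81}c&\le\tfrac1{12}(4-18c+9c^2)=:P_2(c),\\
-c^2(3-c)+\tfrac1{13}(1+3c+9c^2-4c^3)+\tfrac{243}{256}c^2&\le\tfrac1{26}(2+6c-35c^2+18c^3)=:P_3(c).
\end{align*}
Since $C_3/27=\frac{56}{729}<\frac1{13}$, we obtain
\begin{equation}\label{Total}
\e[N_i]\le1-\phi_s+\e[c\,\Phi_s(c)],\qquad \Phi_s(c)=(1-c)P_s(c).
\end{equation}
The polynomials $\Phi_s$ have two properties on $[0,1]$:
\begin{equation}\label{PhiProp}
\int_x^1\Phi_s(c)\,dc\le0\qquad\text{and}\qquad-\Phi_s'(x)\le2(1-x).
\end{equation}
For the first, note that $P_s$ is positive at $0$, negative at $1$ and positive at infinity. By Descartes' rule of signs, it has exactly one root in $(0,1)$. So the integral first decreases and then increases in $x$. It vanishes at $x=1$, and at $x=0$ it equals $-\frac1{48}$ for $s=2$ and $-\frac1{60}$ for $s=3$. The second property follows from
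\begin{align*}
12\big(2(1-x)+\Phi_2'(x)\big)&=2+30x-27x^2>0,\\
26\big(2(1-x)+\Phi_3'(x)\big)&=56-134x+159x^2-72x^3\ge56-134x+87x^2>0.
\end{align*}

For $x\in[\rho^g,\rho^{g-1}]$, the second property gives $\Phi_s(\rho^g)\le\Phi_s(x)+2(1-\rho^g)(x-\rho^g)$. Integrate over this interval and multiply by $\rho/(1-\rho)$:
\[
\rho^g\,\Phi_s(\rho^g)\le\frac\rho{1-\rho}\int_{\rho^g}^{\rho^{g-1}}\Phi_s(x)\,dx+(1-\rho)(1-\rho^g)\rho^{2g-1}.
\]
The last term is at most $(1-\rho)(1-\rho^{sg})$. As the gap probabilities are non-increasing, summation by parts and the first property in \eqref{PhiProp} yield
\[
\sum_{g\ge1}\Pro(G=g)\int_{\rho^g}^{\rho^{g-1}}\Phi_s=\sum_{g\ge1}\big(\Pro(G=g)-\Pro(G=g+1)\big)\int_{\rho^g}^1\Phi_s\le0.
\]
Thus $\e[c\,\Phi_s(c)]\le(1-\rho)(1-\phi_s)$, and \eqref{Total} gives $\e[N_i]\le(2-\rho)(1-\phi_s)$. This establishes \eqref{Cond} with the values \eqref{Goal}.\qed

\end{document}
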